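\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\Rn}{\mathcal R_n}
\newcommand{\Var}{\operatorname{Var}}

\title{Sharp Adaptive Deconvolution under Every $\mathscr L_p$ Loss\\ with Long-Range Dependent Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Periodic deconvolution with fractional Gaussian noise is studied under $\mathscr L_p$ loss, $1\le p<\infty$. For $p\ne2$, earlier results describe only the order of the risk. We construct an estimator whose maximal risk is $1+o(1)$ times the minimax risk on all Besov balls of the dense phase at once, and is of the minimax order on the remaining balls. The main tool is an $\mathscr L_p$ oracle inequality with leading constant one, valid for selection among arbitrary estimators. It also gives sharp adaptation over Sobolev, H\"older and other classes. When the kernel has power-law asymptotics, the constant in the minimax risk is identified through a Bayes problem for stationary signals.
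\end{abstract}

\section{Introduction}

This paper concerns the recovery of a $1$-periodic function $f$ from one path of
\begin{equation}\label{model}
dY(x)=K*f(x)\,dx+\varepsilon^\alpha dB_H(x),\qquad x\in[0,1],\quad Y(0)=0.
\end{equation}
Here $\varepsilon=n^{-1/2}$, $B_H$ is a standard fractional Brownian motion, and $\alpha=2-2H\in(0,1]$. The kernel is a real integrable function, or a finite measure, whose Fourier coefficients satisfy
\begin{equation}\label{kernel}
|\widetilde K[\omega]|\asymp(1+|\omega|)^{-\nu},\qquad \omega\in\mathbb Z,
\end{equation}
for some $\nu\ge0$. We regard $K$, $\alpha$ and $n$ as known. The minimax risk of a class $\mathcal F$ is
\[
\Rn(\mathcal F)=\inf_g\sup_{f\in\mathcal F}\E_f\|g-f\|_p^p,
\]
the infimum being over all estimators.

Wang (1997) found the order of this risk for $p=2$. Building on Johnstone et al.\ (2004) and Kulik and Raimondo (2009), Wishart (2013, Theorem 1) treated $p>1$. He showed that a hard thresholding estimator has risk $n^{-\rho}$ over Besov balls, up to a power of $\log n$, where $\rho$ takes different forms in a dense and a sparse phase. Lower bounds were supplied by Benhaddou (2016), and multichannel versions by Benhaddou et al.\ (2014) and Kulik et al.\ (2015). For $p=2$, Johnstone and Paul (2013) attain the exact order adaptively in a sequence model with correlated noise. All these results leave a constant factor undetermined.

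Results that include the constant are largely confined to quadratic loss: see Pinsker (1980), Donoho and Johnstone (1998), Cavalier and Tsybakov (2002) and Zhang (2005). Exceptions are the uniform norm (Korostelev, 1993) and classes of analytic functions (Guerre and Tsybakov, 1998). The quadratic theory uses the facts that the loss splits over coefficients and that the risk has an unbiased estimate. For general $p$ neither is available, and the selection rule of Goldenshluger (2009) has leading constant three. We know of no sharp adaptive result over Besov balls for finite $p\neq2$, even in white noise.

There are three contributions.
\begin{enumerate}
\item For every $1\le p<\infty$, one estimator attains the minimax risk, \emph{constant included}, on every Besov ball of the dense phase. Nothing beyond \eqref{model} and \eqref{kernel} is assumed (Theorem \ref{main}).
\item This follows from an $\mathscr L_p$ oracle inequality with leading constant one (Theorem \ref{oracle}). The competing estimators are arbitrary, so the conclusion extends to classes that have no description through wavelets.
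\item For kernels with power-law asymptotics we obtain an asymptotic formula for $\Rn$, and sliding-window rules that attain it (Theorem \ref{const}).
\end{enumerate}

The idea is as follows. In the dense phase the error of a good estimator is essentially band-limited, and it is of the same size as the noise in that band. The value distribution of the error can therefore be recovered from a second copy of the data by one-dimensional deconvolution, and with it the $\mathscr L_p$ loss.

Several ingredients are borrowed. Splitting Gaussian data in order to aggregate estimators is due to Nemirovski (2000). The loss estimate uses the kernel of Stefanski and Carroll (1990), and is related to the norm estimators of Lepski et al.\ (1999). Competing with sliding-window rules by inverting the noise goes back to Weissman et al.\ (2005), for finite alphabets. Thresholds that depend on rank are as in Abramovich et al.\ (2006).

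\subsection{Outline}
Section \ref{prelim} fixes the basis and the function classes. Section \ref{method} defines the estimator and states the risk bounds, and Section \ref{constant} describes the constant. The proofs are in Section \ref{proofs}.

\section{Preliminary framework}\label{prelim}

Throughout,
\[
\delta=\varepsilon^\alpha,\qquad \gamma=\nu+\alpha/2,\qquad \ell=\lceil\log n\rceil,\qquad \delta_*=\delta\sqrt\ell,
\]
and $n$ is large. Positive constants $c,C$ may depend on $K,\alpha,p$ and the class, but not on $n$ or $f$. The number $3.14\ldots$ is written $\boldsymbol\pi$.

\subsection{Periodised Meyer wavelet basis}
Let $\psi$ be a real Meyer wavelet whose Fourier transform $\widetilde\psi$ is infinitely differentiable and supported in $1/3\le|\omega|\le4/3$. Put $\psi_{jk}=2^{j/2}\psi(2^j\cdot-k)$, and let $\Psi_{jk}$, $j\ge0$, $0\le k<2^j$, be the periodisations. We append the constant function to level $0$, so level $j$ has $n_j$ elements, with $n_0=2$ and $n_j=2^j$ otherwise.

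Write $\beta_{jk}=\int_0^1 f\Psi_{jk}$ and $f_j=\sum_k\beta_{jk}\Psi_{jk}$. This is a trigonometric polynomial of degree less than $2^{j+1}$. On each level we use the averaged norms $|\beta_j|_u=(n_j^{-1}\sum_k|\beta_{jk}|^u)^{1/u}$. For $1\le u\le\infty$ and real $a$ (Meyer, 1992),
\begin{equation}\label{wav}
\|f_j\|_u\asymp2^{j/2}|\beta_j|_u,\qquad \|f_j\|_u\le C\|f\|_u,\qquad \|f\|_{H^a}^2\asymp\sum_{j,k}2^{2ja}\beta_{jk}^2 .
\end{equation}
In particular $\|f_j\|_p\le C2^{j(1/\pi-1/p)_+}\|f_j\|_\pi$.

\subsection{Functional class}
For $1\le\pi\le\infty$, $0<r\le\infty$, $R>0$ and $s>(1/\pi-1/p)_+$, let
\[
\B=\B^s_{\pi,r}(R)=\Big\{f:\ \big\|\big(2^{j(s+1/2)}|\beta_j|_\pi\big)_{j\ge0}\big\|_{\ell_r}\le R\Big\}.
\]
Put $s'=s-1/\pi+1/p$ and $w=s+\gamma-1/\pi$. The three phases and their rates are
\[
\varrho_n=\begin{cases}
\delta^{s/(s+\gamma)},& s>\gamma(p/\pi-1)\quad\text{(dense)},\\
\delta_*^{s/(s+\gamma)}\ell^{(1-\pi/r)_+/p},& s=\gamma(p/\pi-1)\quad\text{(boundary)},\\
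\delta_*^{s'/w},& s<\gamma(p/\pi-1)\quad\text{(sparse)}.
\end{cases}
\]
Outside the dense phase, $\pi<p$ and $0<s'\le sw/(s+\gamma)$, with equality on the boundary. Hence $w>0$ there, and $\varrho_n\ge\delta^{s/(s+\gamma)}$ in every phase. Define real numbers $j_0$ and, outside the dense phase, $j_1$ by
\[
2^{j_0(s+\gamma)}=1/\delta,\qquad 2^{j_1w}=1/\delta_* .
\]

\section{Function estimation method}\label{method}

Let $V_{jk}$ have Fourier coefficients $\widetilde\Psi_{jk}[\omega]/\overline{\widetilde K[\omega]}$, and put $\sigma_j=\delta2^{j(\gamma-1/2)}$. Then
\begin{equation}\label{seq}
y_{jk}:=\sigma_j^{-1}\int_0^1V_{jk}\,dY=\theta_{jk}+z_{jk},\qquad \theta_{jk}=\beta_{jk}/\sigma_j,
\end{equation}
where $z$ is centred Gaussian with a known covariance $\Sigma$. The array $y$ determines all Fourier coefficients of $dY$, and therefore the path. By \eqref{wav}, $\|f_j\|_u\asymp\delta2^{j\gamma}|\theta_j|_u$.

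\subsection{Pilot estimator}
On each level $j\le\ell^2$, rank the $|y_{jk}|$ in decreasing order. Retain the coefficient of rank $v$ if its modulus exceeds $3\xi t_v$, where
\[
t_v=\sqrt{\log(en_j/v)},\qquad \xi^2=4\|\Sigma\|\{4p(\gamma+1)+3\}.
\]
The pilot $\check f$ is the sum of the retained terms $\sigma_jy_{jk}\Psi_{jk}$.

\subsection{Selection rule}
Let $g_1,\dots,g_Q$ be arbitrary estimators, called candidates, with $Q\le e^{\ell^2}$. Set
\[
b=\ell^{-1/5},\qquad \eta=b^{1/(1+p(2+\gamma))},\qquad \lambda=\sqrt{1+\eta^2}.
\]

\emph{Splitting.} Simulate an independent copy $B^\circ$ of $B_H$. The paths $Y'=Y+\eta\delta B^\circ$ and $Y''=Y-\delta B^\circ/\eta$ are independent, with noise levels $\lambda\delta$ and $\lambda\delta/\eta$. Let $y'=\theta+z'$ be the array \eqref{seq} computed from $Y'$, and let $G_0=\check f$ be the pilot computed from $y'$. For $q\ge1$ put $G_q=\lambda g_q(Y'/\lambda)$, replaced by $0$ if its $\mathscr L_p$ norm exceeds $n$.

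\emph{Fine resolution level.} Put
\[
T_j=n_j^{-1}\sum_k\big(|y'_{jk}|-\E|z'_{jk}|\big),\qquad J_0=\lceil\sqrt\ell\rceil.
\]
Let $\widehat J$ be the largest $j\in[J_0,\ell^2]$ with $T_j>\eta$, or $J_0$ if there is none. Let $D=\lceil2^{\widehat J}/\eta\rceil$, and let $F=F_D$ be the Fej\'er kernel, $\widetilde F[\omega]=(1-|\omega|/D)_+$. Convolution with $F$ is a contraction of $\mathscr L_p$.

\emph{Loss estimation.} Let $W$ be the trigonometric polynomial whose coefficients are those of $dY''$ multiplied by $\widetilde F/\widetilde K$. Given $Y'$, we have $W=F*f+\Xi$ with $\Xi$ centred Gaussian. Put $\varsigma=C_0\delta D^\gamma/\eta$ and $v(t)=\Var\,\Xi(t)/\varsigma^2$. The constant $C_0$ is chosen so that $v\le1$, which is possible by \eqref{xi} below. Fix an even $\varphi\in C_c^\infty(-1,1)$ with $\varphi(0)=1$, and define
\[
k_v(u)=\frac1{2\boldsymbol\pi}\int\varphi(b\omega)e^{v\omega^2/2+i\omega u}\,d\omega,\qquad
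\chi_v(x)=\int|x-u|^pk_v(u)\,du,
\]
\[
\widehat L_q=\int_0^1\chi_{v(t)}\Big(\frac{W(t)-F*G_q(t)}{\varsigma}\Big)dt,\qquad 0\le q\le Q.
\]

\emph{The estimator.} Let $\widehat q$ be the first index minimising $\widehat L_q$, and put
\[
f^\circ=\check f+F*(G_{\widehat q}-\check f).
\]
The aggregate $\widehat f$ is the average of $f^\circ$ over $B^\circ$. It is not randomised, and by Jensen's inequality its risk is at most that of $f^\circ$.

\subsection{Risk bounds}
Call an estimator \emph{nearly minimax} on $\mathcal F$ if its maximal risk is at most $(1+1/n)\Rn(\mathcal F)$. Consider the balls for which $s$, $1/\pi$, $1/r$ and $R$ all lie in the grid $\ell^{-4}\mathbb Z\cap[0,\ell]$. In Theorem \ref{main} the candidates are one nearly minimax estimator for each of these balls. Thus $\widehat f$ depends only on $K,\alpha,n$ and $p$.

\begin{theorem}\label{main}
Assume \eqref{model} and \eqref{kernel}, and let $1\le p<\infty$.
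\begin{enumerate}
\item[(a)] For every ball $\B$ in the dense phase,
\[
\sup_{f\in\B}\E_f\|\widehat f-f\|_p^p\le\big(1+C(\log n)^{-c}\big)\,\Rn(\B).
\]
\item[(b)] For every ball $\B$, in any phase, $\ \sup_{f\in\B}\E_f\|\widehat f-f\|_p^p\asymp\Rn(\B)\asymp\varrho_n^p$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{oracle}
For arbitrary candidates, $\sup_{f\in\B}\E_f\|\widehat f-f\|_p^p\le C\varrho_n^p$ on every ball $\B$. If $\B$ is in the dense phase, then for every $f\in\B$,
\begin{equation}\label{oi}
\big(\E_f\|\widehat f-f\|_p^p\big)^{1/p}\le(1+C\eta)\Big(\E_{f/\lambda}\min_{1\le q\le Q}\|g_q-f/\lambda\|_p^p\Big)^{1/p}+C\eta^c\varrho_n .
\end{equation}
The constants do not depend on the candidates.
\end{theorem}

\begin{corollary}\label{classes}
Let $\mathcal F_1,\mathcal F_2,\dots$ be star-shaped about $0$. Suppose each $\mathcal F_i$ lies in a ball of the dense phase whose rate satisfies $\liminf\Rn(\mathcal F_i)/\varrho_n^p>0$. Then the candidates can be chosen so that, in addition to Theorem \ref{main},
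\[
\sup_{f\in R\mathcal F_i}\E_f\|\widehat f-f\|_p^p\sim\Rn(R\mathcal F_i)\qquad\text{for all $i$ and all }R>0 .
\]
\end{corollary}

The corollary covers any countable collection of Sobolev, H\"older, Besov and bounded variation norms of the dense phase, with their usual definitions. Indeed, each unit ball lies between a ball of $\B^s_{\pi,1}$ and a ball of $\B^s_{\pi,\infty}$.

\begin{remark}
Wishart (2013) assumes $p>1$, $s\ge1/\pi$ and an upper bound on $r$. His bound is printed as $(\log n/n)^\rho$, while his proof gives $(n^{-\alpha}\log n)^{\rho/\alpha}$. Part (b) shows that the second form is the correct one in the sparse phase. In the dense phase, part (a) replaces both the logarithm and the unspecified constant by the exact minimax risk. Part (b) uses familiar arguments (compare Donoho et al., 1997, for the boundary), and is included to show that nothing is lost elsewhere.
\end{remark}

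\begin{remark}
The candidates in Theorem \ref{oracle} may be hard thresholding estimators over a grid of threshold constants and finest levels. The rule then tunes them for the given $f$ and $p$. The remainder in \eqref{oi} is small only logarithmically, and we make no claim about moderate $n$.
\end{remark}

\begin{remark}
Inequality \eqref{oi} cannot hold in the sparse phase, for any method. The sparse prior in Lemma \ref{lower} has polynomially many atoms $f^{(q)}$. With the constant candidates $g_q=f^{(q)}/\lambda$, the first term on the right vanishes at each atom, although the Bayes risk is at least $c\varrho_n^p$.
\end{remark}

\section{The asymptotic constant}\label{constant}

Condition \eqref{kernel} fixes the kernel only up to bounded factors. To obtain a formula for $\Rn$, suppose that
\begin{equation}\label{power}
\omega^\nu\widetilde K[\omega]\to\kappa\in\mathbb C\setminus\{0\}\qquad(\omega\to+\infty),
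\end{equation}
as is the case for Gamma kernels and in the direct model. Put
\[
c_H=\Gamma(2H+1)\sin(\boldsymbol\pi H)(2\boldsymbol\pi)^{1-2H},\qquad\delta_0=\delta\sqrt{c_H}/|\kappa|.
\]
In this section and in Section \ref{pf3}, the array \eqref{seq} is normalised with $\delta_0$ in place of $\delta$.

Fix an integer $M\ge1$ and consider arrays indexed by $|j|\le M$, $k\in\mathbb Z$. For such an array $x$ put $S_x=\sum_{j,k}2^{j(\gamma-1/2)}x_{jk}\psi_{jk}$. Let $\zeta$ be the centred Gaussian array with covariance
\[
\Gamma_{jk,j'k'}=2^{-(j+j')(\gamma-1/2)}\int_{\mathbb R}\widetilde\psi_{jk}(\omega)\overline{\widetilde\psi_{j'k'}(\omega)}\,|\omega|^{2\gamma-1}d\omega .
\]
Let $\mathcal G_M(u)$ be the set of laws $G$ of arrays $\theta$ that are invariant under the shift $(j,k)\mapsto(j,k+2^{j+M})$ and satisfy
\[
\Big\|\Big(2^{j(s+\gamma)}\Big[2^{-j-M}\sum_{0\le k<2^{j+M}}\E|\theta_{jk}|^\pi\Big]^{1/\pi}\Big)_{|j|\le M}\Big\|_{\ell_r}\le u,
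\]
with essential suprema when $\pi=\infty$. For $\theta\sim G$ independent of $\zeta$, define
\[
\mathcal E_M(G)=\inf_\phi\,2^{-M}\!\int_0^{2^M}\!\E\big|S_\zeta(t)-\phi(t,\theta+\zeta)\big|^p\,dt,\qquad
\mathcal C_M(u)=\sup_{G\in\mathcal G_M(u)}\mathcal E_M(G),
\]
where $\phi$ ranges over measurable functions. As $\theta+\zeta$ is observed, estimating the noise $S_\zeta$ is equivalent to estimating the signal $S_\theta$. So $\mathcal E_M(G)$ is a Bayes risk per unit length.

The following \emph{sliding-window candidates} replace the nearly minimax ones. Take $M$, a level $j_*\in(M,\ell^2]$, and a trigonometric polynomial $\phi$, with rational coefficients and frequencies, in $t$ and finitely many entries of the array. Use the pilot on the levels $|j-j_*|>M$ and the unthresholded coefficients on the others. On the $i$-th interval of length $2^{M-j_*}$, $i\ge0$, subtract
\[
\delta_02^{j_*\gamma}\phi\big(2^{j_*}x-i2^M,\ y^{(i)}\big),\qquad y^{(i)}_{jk}=y_{j_*+j,\,k+i2^{j+M}},
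\]
where the second index is read periodically. Enumerate the pairs $(M,\phi)$ once and for all, and use the first $n$ of them with every admissible $j_*$.

\begin{theorem}\label{const}
Assume \eqref{model}, \eqref{kernel} and \eqref{power}, and let $\B$ be in the dense phase. Then $\mathcal C(u)=\lim_M\mathcal C_M(u)$ exists and is positive and continuous on $[1,2^{s+\gamma}]$. Let $j_*$ be the integer for which $u_n=R\delta_0^{-1}2^{-j_*(s+\gamma)}$ lies in $[1,2^{s+\gamma})$. Then
\[
\Rn(\B)\sim\mathcal C(u_n)\,(R/u_n)^{p\gamma/(s+\gamma)}\,\delta_0^{ps/(s+\gamma)} .
\]
The aggregate of the sliding-window candidates has maximal risk $(1+o(1))\Rn(\B)$ on every such ball.
\end{theorem}

The function $\mathcal C$ depends on blurring and dependence only through $\gamma$. The bounded oscillating sequence $u_n$ reflects the dyadic definition of the ball, as in the quadratic white noise result of Donoho and Johnstone (1998). We have no closed form for $\mathcal C$.

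\section{Proofs}\label{proofs}

\subsection{Stochastic analysis of the coefficients}

Let $\Sigma_{jj'}$ be the block of $\Sigma$ between levels $j$ and $j'$.

\begin{lemma}\label{cov}
We have $cI\le\Sigma\le CI$ and $\|\Sigma_{jj'}\|\le C2^{-c|j-j'|}$.
\end{lemma}

\begin{proof}
Put $a=(1-\alpha)/2\in[0,1/2)$. For real trigonometric polynomials $V,V'$, the spectral representation of $B_H$ gives
\begin{equation}\label{spec}
\operatorname{Cov}\Big(\int_0^1V\,dB_H,\int_0^1V'\,dB_H\Big)=c_H\int_{\mathbb R}\widetilde{V1_{[0,1]}}\ \overline{\widetilde{V'1_{[0,1]}}}\ |\omega|^{-2a}d\omega .
\end{equation}
For $|u|<1/2$, the indicator of an interval is a multiplier of $H^u$ (Strichartz, 1967). Homogeneous and inhomogeneous $H^u$ norms are then also equivalent for functions supported in $[0,1]$. Consequently $\int|\widetilde{V1_{[0,1]}}|^2|\omega|^{2u}d\omega$ is equivalent to the periodic norm $\|V\|_{H^u}^2$. In particular,
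\begin{equation}\label{var}
\Var\int_0^1V\,dB_H\asymp\|V\|_{H^{-a}}^2 .
\end{equation}
By \eqref{kernel} and \eqref{wav}, $\|\sum x_{jk}V_{jk}\|_{H^u}^2\asymp\sum2^{2j(u+\nu)}x_{jk}^2$. Since $\nu-a=\gamma-1/2$, the first claim follows.

For $0<t<1/2-a$, the Cauchy--Schwarz inequality bounds the modulus of \eqref{spec} by $C\|V\|_{H^{-a+t}}\|V'\|_{H^{-a-t}}$. Applying this to levels $j\le j'$ gives the second claim.
\end{proof}

Suppose $m$ is a diagonal matrix with $m\Sigma m\le\Sigma$. Adding to $my$ independent Gaussian noise of covariance $\Sigma-m\Sigma m$ produces exactly the data \eqref{seq} for the signal $m\theta$. We call this \emph{simulation}. Taking $m=\mu^{-1}I$ gives
\begin{equation}\label{scale}
\Rn(\mu\mathcal F)\le\mu^p\,\Rn(\mathcal F),\qquad\mu\ge1 .
\end{equation}

We also use the localisation identity known as the IMS formula (Cycon et al., 1987). If the diagonal matrices $w_i$ satisfy $\sum_iw_i^2=I$, then
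\begin{equation}\label{ims}
\Big(A-\sum_iw_iAw_i\Big)_{\iota\iota'}=\tfrac12A_{\iota\iota'}\sum_i(w_{i,\iota}-w_{i,\iota'})^2 .
\end{equation}

\begin{lemma}\label{taper}
Let $m$ multiply level $j$ by $\cos\vartheta_j$, where $|\vartheta_{j+1}-\vartheta_j|\le4/M$. Then $m\Sigma m\le(1+CM^{-2})\Sigma$.
\end{lemma}

\begin{proof}
Apply \eqref{ims} with the weights $\cos\vartheta_j$ and $\sin\vartheta_j$. The $(j,j')$ block on the right has norm at most $CM^{-2}|j-j'|^22^{-c|j-j'|}$. Summing over diagonals gives $m\Sigma m\le\Sigma+CM^{-2}I$. Now use $\Sigma\ge cI$.
\end{proof}

\subsection{The pilot estimator}

\begin{lemma}\label{pilot}
Compute the pilot from $\theta+z$, where $z$ is centred Gaussian with covariance at most $2\Sigma$. The levels of $e=f-\check f$ can be written $e_j=h_j+h_j'$, where $\Delta=\sum_j\|h'_j\|_p$ satisfies $\E\Delta^{2p}\le C\delta^{2p}$. Moreover, surely and for each $1\le u<\infty$,
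\begin{gather}
\|h_j\|_u\le C_u\|f_j\|_u\qquad(j\ge0),\label{shrink}\\
\|h_j\|_u\le C_u\delta2^{j\gamma},\qquad\|h_j\|_\infty\le C\delta2^{j\gamma}\sqrt{j+1}\qquad(j\le\ell^2).\label{small}
\end{gather}
For $f\in\B$ we have $\E\|e\|_p^{2p}\le C\varrho_n^{2p}$, and in the dense phase
\begin{equation}\label{geo}
\|h_j\|_p\le C\varrho_n2^{-c|j-j_0|}\qquad(j\ge0).
\end{equation}
\end{lemma}

\begin{proof}
Call a level $j\le\ell^2$ \emph{good} if its $v$-th largest $|z_{jk}|$ is at most $\xi t_v$ for every $v$. If this fails at $v$, some signed sum of $v$ coordinates exceeds $\xi vt_v$. There are at most $(2en_j/v)^v\le e^{2vt_v^2}$ such sums. Each has variance at most $2\|\Sigma\|v$, and $vt_v^2\ge\log(en_j)$. A union bound shows that the level is bad with probability at most $n_j^{-4p(\gamma+1)}$.

Put $h_j'=e_j$ on bad levels and $h_j=e_j$ on all other levels, the other term being zero. Let $d_k$ be the error in estimating $\theta_{jk}$, and let $v(k)$ be the rank of $k$. Then $|d_k|\le|z_{jk}|+3\xi t_{v(k)}$. Since $t_i^2\le t_v^2\log(ev/i)$ for $i\le v$,
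\begin{equation}\label{tsum}
\sum_{i\le v}t_i^u\le C_u\,v\,t_v^u .
\end{equation}
With $v=n_j$ this proves \eqref{small}. It also gives $|d|_p\le|z_j|_p+C$ on every level $j\le\ell^2$. By the Cauchy--Schwarz inequality, $(\E\|h'_j\|_p^{2p})^{1/2p}\le C\delta2^{-j}$, which proves the bound on $\Delta$.

For \eqref{shrink}, note that a discarded coefficient has $|d_k|=|\theta_{jk}|$. On a good level let $v$ be the largest retained rank. By \eqref{tsum}, the retained coefficients contribute at most $C_uv(\xi t_v)^u$ to $\sum_k|d_k|^u$. Now $v$ observations exceed $3\xi t_v$ in modulus. Fewer than $\lceil v/2\rceil$ noise terms exceed $\xi t_{\lceil v/2\rceil}$, and $t_{\lceil v/2\rceil}\le2t_v$. So at least $v/2$ of the $|\theta_{jk}|$ exceed $\xi t_v$, and \eqref{shrink} follows.

\emph{Dense phase.} Here $\varrho_n=\delta2^{j_0\gamma}=2^{-j_0s}$. For $j\le j_0$, \eqref{geo} follows from \eqref{small}. For $j>\ell^2$ it follows from $\|f_j\|_p\le C2^{-cj}$. Let $j_0<j\le\ell^2$. If $\pi\ge p$, then \eqref{shrink} gives $\|h_j\|_p\le C2^{-js}$. If $\pi<p$, interpolate between $\mathscr L_\pi$ and $\mathscr L_u$:
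\[
\|h_j\|_p\le C(2^{-js})^{\tau}(\delta2^{j\gamma})^{1-\tau}=C\varrho_n2^{-(j-j_0)(\tau s-(1-\tau)\gamma)},\qquad \frac1p=\frac\tau\pi+\frac{1-\tau}u .
\]
As $u\to\infty$, $\tau\to\pi/p$. Thus $\tau s>(1-\tau)\gamma$ for a large fixed $u$.

\emph{Other phases.} By \eqref{shrink}, $\sum_{j>j_1}\|h_j\|_p\le C2^{-j_1s'}\le C\varrho_n$. For $j\le j_1$,
\[
\|h_j\|_p\le C(2^{-js})^{\pi/p}(\delta_*2^{j\gamma})^{1-\pi/p}.
\]
In the sparse phase this bound increases geometrically to $C2^{-j_1s'}$. On the boundary we argue pointwise, following Hedberg (1972). With $U=\max_{j\le j_1}2^{js}|h_j|$,
\[
\sum_{j\le j_1}|h_j|\le\sum_j\min(2^{-js}U,\,C\delta_*2^{j\gamma})\le CU^{\pi/p}\delta_*^{1-\pi/p}.
\]
Finally, $\int U^\pi\le C\sum_{j\le j_1}(2^{js}\|f_j\|_\pi)^\pi\le C\ell^{(1-\pi/r)_+}$.
\end{proof}

\subsection{Lower bounds on the order}

\begin{lemma}\label{lower}
In every phase, $\Rn(\B)\ge c\varrho_n^p$.
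\end{lemma}

\begin{proof}
Since $\Sigma\ge c_0I$ for some $c_0>0$, the data can be generated from observations of $\theta$ in independent noise of variance $c_0$. It suffices to treat those observations.

On each level $j$ of a set $\mathcal J$, take $N_j$ disjoint groups of $B\ge16$ positions. In each group, independently, put $\theta_{jk}=A$ at one uniformly chosen position, where $A^2\le(c_0/2)\log B$. All other coefficients are zero. The Besov norm is then the $\ell_r$ norm of $(A\delta2^{jw}N_j^{1/\pi})_{j\in\mathcal J}$.

Fix the other groups. Let $P_k$ be the law with the spike at $k$, and $P_0$ the law with no spike in the group. The Cauchy--Schwarz inequality gives $P_k(E)\le e^{A^2/2c_0}P_0(E)^{1/2}$ for every event $E$. Hence any rule locates the spike with probability at most $B^{1/4}B^{-1/2}\le1/2$.

Given an estimator $g$, guess in each group the position of its largest coefficient. A wrong guess means that some coefficient of $g-f$ in that group has modulus at least $A\sigma_j/2$. We claim that
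\begin{equation}\label{lb}
\E\|g-f\|_p^p\ge c(A\delta)^p\sum_{j\in\mathcal J}N_j2^{j(\gamma p-1)} .
\end{equation}
For a single level this follows from \eqref{wav}. Several levels are needed only when $p>1$. The Hardy--Littlewood maximal function of $g-f$ is at least $cA\delta2^{j\gamma}$ on the dyadic interval of each such coefficient. These heights grow geometrically in $j$, so at every point the sum of their $p$-th powers is at most a constant times the largest. The maximal inequality then gives \eqref{lb}.

It remains to choose the parameters, with small constants so that the prior lies in $\B$.
\begin{itemize}
\item Dense phase: one level $j=\lfloor j_0\rfloor$, with $B=16$, $N_j=2^j/16$ and $A=c$.
\item Sparse phase, and boundary with $r\le\pi$: one level $j=\lfloor j_1\rfloor$, with $B=2^j$, $N_j=1$ and $A=c\sqrt\ell$.
\item Boundary with $r>\pi$: $\mathcal J$ is the middle third of $[j_0,j_1]$, so $|\mathcal J|\asymp\ell$. Take $N_j=\lfloor(\delta_*2^{jw}\ell^{1/r})^{-\pi}\rfloor$. Then $1\le N_j\le2^jn^{-c}$, so we may take $B=\lfloor n^c\rfloor$ and $A=c'\sqrt\ell$. Here $\gamma p-1=\pi w$.
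\end{itemize}
In each case the right side of \eqref{lb} is of order $\varrho_n^p$.
\end{proof}

\subsection{Estimating the loss}

Put $L_q=\|F*(f-G_q)\|_p^p/\varsigma^p$.

\begin{lemma}\label{loss}
Given $Y'$, with probability at least $1-e^{-\ell^2}$,
\[
|\widehat L_q-L_q|\le Cb\,(1+L_q)\qquad\text{for all }0\le q\le Q .
\]
\end{lemma}

\begin{proof}
Condition on $Y'$. By \eqref{kernel} and \eqref{var}, for every real finite measure $U$,
\begin{equation}\label{xi}
\Var\int\Xi\,dU\le C(\delta/\eta)^2\sum_{|\omega|<D}(1+|\omega|)^{2\gamma-1}|\widetilde U[\omega]|^2 .
\end{equation}
A point mass gives $\Var\,\Xi(t)\le C(\delta D^\gamma/\eta)^2$, as was claimed in Section \ref{method}.

Write $\Xi/\varsigma=AZ$, where $Z$ is a standard Gaussian vector and $A$ is linear. Then $\|A\|_{\ell_2\to\mathscr L_\infty}\le1$ because $v\le1$, and $\|A\|_{\ell_2\to\mathscr L_2}\le CD^{-\min(1/2,\gamma)}$ by \eqref{xi}. H\"older's inequality and $D\ge2^{J_0}$ give
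\begin{equation}\label{weak}
\|A\|_{\ell_2\to\mathscr L_p}\le Ce^{-c\sqrt\ell}.
\end{equation}

\emph{Bias.} The convolution of $k_v$ with the $N(0,v)$ density is $k_0$. Also $k_0=b^{-1}k(\cdot/b)$ for a fixed Schwartz function $k$ of integral one. Hence, for $N\sim N(0,v)$,
\[
\E\chi_v(x+N)=\chi_0(x),\qquad\big|\chi_0(x)-|x|^p\big|\le Cb\,(1+|x|^p).
\]
Integrating over $t$ gives $|\E\widehat L_q-L_q|\le Cb(1+L_q)$.

\emph{Fluctuation.} For $v\le1$, the function $\varphi(b\omega)e^{v\omega^2/2}$ is supported in $|\omega|\le1/b$. Its derivatives of order at most $p+3$ are bounded by $Cb^{-C}e^{1/(2b^2)}$. Integration by parts gives $\int(1+|u|^p)|k_v(u)|\,du\le Ce^{1/b^2}$, and so
\[
|\chi_v'(x)|\le Ce^{1/b^2}(1+|x|^{p-1}).
\]
Regard $\widehat L_q$ as a function of $Z$, and let $h=F*(f-G_q)/\varsigma$. Since $1/b^2=\ell^{2/5}$, H\"older's inequality and \eqref{weak} give
\[
|\nabla\widehat L_q|\le Ce^{-c\sqrt\ell}\big(1+\|h+AZ\|_p^{p-1}\big).
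\]
For a smooth function $\Phi$ of $Z$ and $\tau\ge2$, the Maurey--Pisier inequality (Pisier, 1986) states that
\[
(\E|\Phi-\E\Phi|^\tau)^{1/\tau}\le C\sqrt\tau\,(\E|\nabla\Phi|^\tau)^{1/\tau}.
\]
Moreover $(\E\|AZ\|_p^\tau)^{1/\tau}\le\sqrt\tau$ for $\tau\ge p$. Taking $\tau=\ell^3$, we obtain
\[
(\E|\widehat L_q-\E\widehat L_q|^\tau)^{1/\tau}\le Ce^{-c\sqrt\ell}\tau^{p/2}(1+L_q)\le e^{-1}b\,(1+L_q).
\]
By Markov's inequality, the deviation exceeds $b(1+L_q)$ with probability at most $e^{-\ell^3}$. A union bound over $q$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{oracle}}

Let $f\in\B$ and $e=f-\check f$. By construction,
\begin{equation}\label{dec}
f-f^\circ=(e-F*e)+F*(f-G_{\widehat q}).
\end{equation}
The statistic $T_j$ is $n_j^{-1/2}$-Lipschitz in $z'_j$. By Gaussian concentration,
\[
P(|T_j-\E T_j|>\eta/2)\le2e^{-c\eta^22^j}.
\]
Let $\Omega$ be the event that $|T_j-\E T_j|\le\eta/2$ for all $j\in[J_0,\ell^2]$ and that the conclusion of Lemma \ref{loss} holds. Then $P(\Omega^c)\le2e^{-\ell^2}$. We always have $\|f-f^\circ\|_p\le3\|e\|_p+2n$. By Lemma \ref{pilot} and the Cauchy--Schwarz inequality, $\Omega^c$ contributes less than any power of $1/n$ to the risk. From now on we work on $\Omega$.

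\emph{The selected level.} If $N$ is centred Gaussian with variance in $[c,C]$, then
\[
c\big(\sqrt{1+x^2}-1\big)\le\E|x+N|-\E|N|\le|x| .
\]
Indeed, the middle term is even and zero at $0$, and its second derivative is twice the density of $N$. Averaging over $k$ and using Jensen's inequality,
\begin{equation}\label{test}
c\Big(\sqrt{1+|\theta_j|_1^2}-1\Big)\le\E T_j\le|\theta_j|_1\le R\,2^{-(j-j_0)(s+\gamma)} .
\end{equation}
Either $\widehat J=J_0\le j_0$, or $\E T_{\widehat J}\ge\eta/2$. In both cases $2^{(\widehat J-j_0)\gamma}\le C/\eta$. Hence $\varsigma\le C\delta2^{j_0\gamma}\eta^{-2-\gamma}$, and the definition of $\eta$ gives
\[
b^{1/p}\varsigma\le C\eta^{1/p}\delta^{s/(s+\gamma)}\le C\eta^{1/p}\varrho_n .
\]

\emph{The selected candidate.} Lemma \ref{loss} gives $L_{\widehat q}\le(1+Cb)\min_qL_q+Cb$. Since $F$ is a contraction,
\begin{equation}\label{sel}
\|F*(f-G_{\widehat q})\|_p\le(1+Cb)\min_{0\le q\le Q}\|f-G_q\|_p+C\eta^{1/p}\varrho_n .
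\end{equation}
Taking $q=0$ and using \eqref{dec} gives $\|f-f^\circ\|_p\le C\|e\|_p+C\varrho_n$. With Lemma \ref{pilot}, this proves the first assertion.

\emph{The error outside the band.} Now let $\B$ be in the dense phase. A trigonometric polynomial $h$ of degree at most $d\le D$ satisfies $h-F_D*h=(d/D)(h-F_d*h)$. Therefore
\[
\|h_j-F*h_j\|_p\le4\eta\|h_j\|_p\qquad(j\le\widehat J).
\]
For $\widehat J<j\le\ell^2$ we have $\E T_j\le3\eta/2$, so $|\theta_j|_1\le C\sqrt\eta$ by \eqref{test}. Interpolating \eqref{shrink} for $u=1$ with \eqref{small} for $u=2p$ gives
\[
\|h_j\|_p\le C\eta^c\delta2^{j\gamma}=C\eta^c\varrho_n2^{(j-j_0)\gamma}.
\]
Take a weighted geometric mean of this bound and \eqref{geo}, with a small weight on the former. This gives $\|h_j\|_p\le C\eta^{c'}\varrho_n2^{-c'|j-j_0|}$. The levels $j>\ell^2$ contribute at most $\eta\varrho_n$, by \eqref{geo}. Summing over all levels,
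\begin{equation}\label{out}
\|e-F*e\|_p\le C\eta^c\varrho_n+2\Delta .
\end{equation}

Combine \eqref{dec}, \eqref{sel} and \eqref{out}, and note that $\delta\le n^{-c}\varrho_n$. Replacing a candidate of norm greater than $n$ by $0$ does not increase its loss, because $2\|f\|_p\le n$. Finally, $Y'/\lambda$ follows model \eqref{model} with signal $f/\lambda$. This proves \eqref{oi}. \qed

\subsection{Proof of Theorem \ref{main} and Corollary \ref{classes}}

Part (b) follows from Theorem \ref{oracle} and Lemma \ref{lower}.

For part (a), round $s$ and $1/r$ down to the grid, and round $1/\pi$ and $R$ up. The resulting ball $\B'$ contains $\B$, and is admissible for large $n$. Since $f/\lambda\in\B'$ for $f\in\B$, inequality \eqref{oi} gives
\begin{equation}\label{step}
\sup_{f\in\B}(\E_f\|\widehat f-f\|_p^p)^{1/p}\le(1+C\eta)\,\Rn(\B')^{1/p}+C\eta^c\varrho_n .
\end{equation}

To compare $\B'$ with $\B$, let $m$ multiply level $j$ by $\cos\vartheta_j$. Here $\vartheta_j$ is $0$ for $j\le\ell^2$, is $\boldsymbol\pi/2$ for $j\ge2\ell^2$, and is linear in between. On the levels up to $2\ell^2$, the two Besov norms differ by a factor of at most
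\[
2^{4\ell^{-2}}(2\ell^2+1)^{\ell^{-4}}=1+O(\ell^{-2}).
\]
So every $f\in\B'$ satisfies $mf\in(1+C\ell^{-2})\B$ and $\|f-mf\|_p\le C2^{-c\ell^2}$.

By Lemma \ref{taper}, data for the signal $\mu mf$ can be simulated from data for $f$, with $\mu=1-C\ell^{-4}$. Apply to the simulated data a nearly minimax estimator for $(1+C\ell^{-2})\B$, divide by $\mu$, and average over the added noise. With \eqref{scale}, this yields
\[
\Rn(\B')^{1/p}\le(1+C\ell^{-2})\,\Rn(\B)^{1/p}+C2^{-c\ell^2}.
\]
Insert this in \eqref{step} and use Lemma \ref{lower}. Since $\eta$ is a negative power of $\ell$, part (a) follows.

For the corollary, add one nearly minimax candidate for each class $R'\mathcal F_i$, with $i\le\ell$ and $R'>0$ in the grid. Given $R$, round it up to $R'$. Then $f/\lambda\in R'\mathcal F_i$ for $f\in R\mathcal F_i$. By \eqref{scale} and inclusion,
\[
\Rn(R'\mathcal F_i)\le(R'/R)^p\Rn(R\mathcal F_i),\qquad\Rn(R\mathcal F_i)\ge\min(1,R^p)\Rn(\mathcal F_i).
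\]
The claim now follows from \eqref{oi}. \qed

\subsection{Proof of Theorem \ref{const}}\label{pf3}

Work along a subsequence on which $u_n\to u$. Put $P=2^{j_*}$ and note that $|j_*-j_0|\le C$. Rescale the circle to length $P$, use the averaged $\mathscr L_p$ norm on it, and measure errors in units of $\delta_02^{j_*\gamma}$.

Let $\underline L$ be the lower limit of the normalised $\Rn(\B)^{1/p}$. Let $\overline L$ be the upper limit of the same quantity for the maximal risk of the sliding-window aggregate. We prove that for all large $M$,
\begin{equation}\label{sand}
(1-CM^{-2})\,\mathcal C_M(u)^{1/p}-C2^{-cM}\le\underline L\le\overline L\le\mathcal C_M(u)^{1/p}+C2^{-cM},
\end{equation}
with $C,c$ independent of $M$. The levels $j_*+j$, $|j|\le M$, are called the window and are relabelled by $j$. The index $\iota=(j,k)$ has position $t_\iota=2^{-j}k$.

\emph{Step 1: covariance in the window.} Let $\Sigma_W$ be the restriction of $\Sigma$ to the window. In the definition of $V_{jk}$, replace $\widetilde K[\omega]$ by $\kappa\omega^{-\nu}$ for $\omega>0$, and by its conjugate at $-\omega$. By \eqref{power} and \eqref{var}, this turns $\Sigma_W$ into a matrix $\Sigma^\circ$ with $\|\Sigma_W-\Sigma^\circ\|\to0$.

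After rescaling, the modified $V_\iota$ is the periodisation $v_\iota^{\rm per}$ of a function $v_\iota$ on the line. Each $v_\iota$ is a translate by $t_\iota$ of one of $2M+1$ fixed Schwartz functions whose Fourier transforms vanish near $0$. By self-similarity, $\Sigma^\circ_{\iota\iota'}$ is the form \eqref{spec} evaluated at $1_{[0,P]}v^{\rm per}_\iota$ and $1_{[0,P]}v^{\rm per}_{\iota'}$. The same form at $v_\iota$ and $v_{\iota'}$ equals $\Gamma_{\iota\iota'}$.

Let $d_\iota$ be the distance from $t_\iota$ to $\{0,P\}$. The form is continuous on $\mathscr L_1\cap\mathscr L_2$, and in that space $1_{[0,P]}v^{\rm per}_\iota-v_\iota$ has norm at most $C_M(1+d_\iota)^{-4}$. Hence, with $d$ the distance on the circle,
\begin{equation}\label{loc}
|\Sigma^\circ_{\iota\iota'}-\Gamma_{\iota\iota'}|\le\frac{C_M}{(1+d_\iota\wedge d_{\iota'})^{4}},\qquad
|\Sigma^\circ_{\iota\iota'}|\le\frac{C_M}{(1+d(t_\iota,t_{\iota'}))^{4}} .
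\end{equation}
For the second bound we may assume that $d_\iota\ge d(t_\iota,t_{\iota'})/2$. Replace the first argument by $v_\iota$. Applying the multiplier $|\omega|^{-2a}$ to $v_\iota$ gives a Schwartz function centred at $t_\iota$, and its integral against the second argument has the stated decay.

\emph{Step 2: upper bound.} Choose $f^{(n)}\in\B$ at which the aggregate nearly attains its maximal risk, and pass to a subsequence realising $\overline L$. Extend the window array of $f^{(n)}/\lambda$ periodically, and shift it by a uniformly random multiple of $2^M$. The resulting law lies in $\mathcal G_M(u_n)$. These laws are tight. By Fatou's lemma, a further subsequence converges weakly to some $G\in\mathcal G_M(u)$.

By \eqref{loc}, the finite-dimensional covariances of the shifted noise converge to those of $\zeta$, outside a vanishing fraction of the shifts. So the shifted pair of signal and noise converges in law to $(\theta,\zeta)$, with $\theta\sim G$ independent of $\zeta$.

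Fix $\phi$ from the countable family. It is bounded and continuous, the noise has bounded moments, and the wavelets decay rapidly. Therefore the risk of the candidate $(M,\phi,j_*)$ for the window part of the signal converges to
\[
2^{-M}\int_0^{2^M}\E|S_\zeta(t)-\phi(t,\theta+\zeta)|^p\,dt .
\]
The family is dense in $\mathscr L_p$ of any Borel probability law of $(t,\theta+\zeta)$. So this limit can be made arbitrarily close to $\mathcal E_M(G)$. By Lemma \ref{pilot}, the levels outside the window add at most $C2^{-cM}+o(1)$ to the $p$-th root of the risk. Inequality \eqref{oi} gives the last bound in \eqref{sand}.

\emph{Step 3: tapering the levels.} Fix $G\in\mathcal G_M(u)$. Let $m_j=\cos\vartheta_j$, where $\vartheta_j$ is $0$ for $|j|\le M/2$, is $\boldsymbol\pi/2$ for $|j|\ge M$, and is linear in between. Define $\mathcal E'(G)$ like $\mathcal E_M(G)$, with $S_{m\zeta}$ in place of $S_\zeta$. We claim that
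\begin{equation}\label{edge}
\mathcal E_M(G)^{1/p}\le\mathcal E'(G)^{1/p}+C2^{-cM}.
\end{equation}
It suffices to estimate $S_{(1-m)\zeta}$ with error $C2^{-cM}$. If $\zeta_{jk}$ is estimated with error $D_{jk}$, then level $j$ contributes at most $C2^{j\gamma}(\operatorname{ave}_k\E|D_{jk}|^p)^{1/p}$.

For $j<-M/2$, estimate $\zeta_{jk}$ by $0$. For $j>M/2$, use $x1\{|x|\le\tau\}$, where $x=\theta_{jk}+\zeta_{jk}$ and $\tau=C_1\sqrt j$. Then $|D_{jk}|\le\min(|\theta_{jk}|,2\tau)$ if $|\zeta_{jk}|\le\tau/2$, and $|D_{jk}|\le3|\zeta_{jk}|$ otherwise. With $\pi'=\pi\wedge p$, this gives
\[
\operatorname{ave}_k\E|D_{jk}|^p\le Cj^{p/2}2^{-j\pi'(s+\gamma)}+Ce^{-cC_1^2j}.
\]
In the dense phase $\pi'(s+\gamma)>\gamma p$. So \eqref{edge} follows by taking $C_1$ large and summing.

\emph{Step 4: independent blocks.} Fix a small $\epsilon>0$ and a large multiple $T$ of $2^M$. Consider the intervals $[iT,(i+1)T]\subset[\sqrt P,P-\sqrt P]$. On the $i$-th interval, let $w_i$ be a weight that equals $0$ within $\epsilon T$ of the ends and $1$ at distance at least $2\epsilon T$ from them. In between it is the sine of a linear function, and outside the interval it is $0$. It acts on arrays through $w_i(t_\iota)$.

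Apply \eqref{ims} to the $w_i$ together with $(1-\sum_iw_i^2)^{1/2}$. The second bound in \eqref{loc} and the Schur test give
\[
\sum_iw_i\Sigma^\circ w_i\le\Sigma^\circ+C_M(\epsilon T)^{-2}I,
\]
up to a term of norm $o(1)$, since $\Sigma^\circ$ is within $o(1)$ of the positive matrix $\Sigma_W$. The blocks are disjoint and of fixed dimension. So by the first bound in \eqref{loc}, replacing $\Sigma^\circ$ by $\Gamma$ on the left costs $o(1)$ in norm. Using $\Sigma_W\ge cI$ and Lemma \ref{taper}, we find that for $T$ large and then $n$ large,
\begin{equation}\label{dom}
\mu^2\sum_im\,w_i\Gamma w_i\,m\le\Sigma,\qquad\mu=1-CM^{-2}.
\end{equation}

Let $(\theta^i,\zeta^i)$ be independent copies of $(\theta,\zeta)$. Give $f$ the normalised coefficients $\mu\sum_imw_i\theta^i$. By \eqref{dom}, the data for $f$ can be generated by adding independent Gaussian noise to $\mu\sum_imw_i(\theta^i+\zeta^i)$. Hence any estimator of $f$ yields a randomised estimator of $\mu N$, with the same error, based on the arrays $\theta^i+\zeta^i$. Here $N$ is the periodisation of $\sum_iS_{mw_i\zeta^i}$.

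Let $t$ lie in the $i$-th interval, at distance at least $3\epsilon T$ from its ends. By the decay of the wavelets,
\[
(\E|N(t)-S_{m\zeta^i}(t)|^p)^{1/p}\le C_M/(\epsilon T).
\]
The other copies are independent of the $i$-th. So on each period of length $2^M$, every estimator of $S_{m\zeta^i}$ has average risk at least $\mathcal E'(G)$. The $p$-th root of the Bayes risk for $\mu N$ is therefore at least
\begin{equation}\label{bayes}
\mu(1-7\epsilon)^{1/p}\mathcal E'(G)^{1/p}-C_M/(\epsilon T).
\end{equation}

\emph{Step 5: support of the prior.} By the law of large numbers on each level, $f\in(1+\epsilon)\B$ with probability tending to one. Start from a nearly minimax estimator for $(1+\epsilon)\B$. Replace the induced estimate of $\mu N$ by zero whenever its norm exceeds $2\Lambda$. On the event
\[
\{f\in(1+\epsilon)\B,\ \|N\|_p\le\Lambda\}
\]
this does not increase the error. Elsewhere the error is at most $2\Lambda+\|N\|_p$, and $\E\|N\|_p^{2p}\le C_M$. By \eqref{scale}, the Bayes risk is thus at most $(1+\epsilon)^p$ times the normalised $\Rn(\B)$, plus $C_M\Lambda^{-p}+o(1)$.

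Compare this with \eqref{bayes}. Let $n\to\infty$, $\Lambda\to\infty$, $T\to\infty$ and $\epsilon\to0$, in that order. Using \eqref{edge} and taking the supremum over $G$ proves the first bound in \eqref{sand}.

\emph{Conclusion.} By Theorem \ref{main}(b), $0<\underline L<\infty$. Letting $M\to\infty$ in \eqref{sand} shows that $\mathcal C(u)$ exists and that $\underline L=\overline L=\mathcal C(u)^{1/p}$.

The increments of $\log n$ tend to zero, so every $u\in[1,2^{s+\gamma}]$ is a subsequential limit of $u_n$. The normalised risk tends to $\mathcal C(u)$ along \emph{every} subsequence with $u_n\to u$, and a diagonal argument shows that $\mathcal C$ is continuous. By compactness,
\[
\Rn(\B)\sim\mathcal C(u_n)(\delta_02^{j_*\gamma})^p,
\]
and the same holds for the maximal risk of the aggregate. Substituting $2^{j_*}=(R/(\delta_0u_n))^{1/(s+\gamma)}$ gives the stated formula. \qed

\section*{References}
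{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Abramovich, F., Benjamini, Y., Donoho, D.L., Johnstone, I.M. (2006). Adapting to unknown sparsity by controlling the false discovery rate. \emph{Ann. Statist.} 34.

Benhaddou, R. (2016). Deconvolution model with fractional Gaussian noise: a minimax study. \emph{Statist. Probab. Lett.} 117.

Benhaddou, R., Kulik, R., Pensky, M., Sapatinas, T. (2014). Multichannel deconvolution with long-range dependence: a minimax study. \emph{J. Statist. Plann. Inference} 148.

Cavalier, L., Tsybakov, A.B. (2002). Sharp adaptation for inverse problems with random noise. \emph{Probab. Theory Related Fields} 123.

Cycon, H.L., Froese, R.G., Kirsch, W., Simon, B. (1987). \emph{Schr\"odinger Operators}. Springer.

Donoho, D.L., Johnstone, I.M. (1998). Minimax estimation via wavelet shrinkage. \emph{Ann. Statist.} 26.

Donoho, D.L., Johnstone, I.M., Kerkyacharian, G., Picard, D. (1997). Universal near minimaxity of wavelet shrinkage. In \emph{Festschrift for Lucien Le Cam}. Springer.

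Goldenshluger, A. (2009). A universal procedure for aggregating estimators. \emph{Ann. Statist.} 37.

Guerre, E., Tsybakov, A.B. (1998). Exact asymptotic minimax constants for the estimation of analytical functions in $L_p$. \emph{Probab. Theory Related Fields} 112.

Hedberg, L.I. (1972). On certain convolution inequalities. \emph{Proc. Amer. Math. Soc.} 36.

Johnstone, I.M., Kerkyacharian, G., Picard, D., Raimondo, M. (2004). Wavelet deconvolution in a periodic setting. \emph{J. R. Stat. Soc. B} 66.

Johnstone, I.M., Paul, D. (2013). Adaptation in a class of linear inverse problems. arXiv:1310.7149.

Korostelev, A.P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. \emph{Theory Probab. Appl.} 38.

Kulik, R., Raimondo, M. (2009). $L^p$-wavelet regression with correlated errors and inverse problems. \emph{Statist. Sinica} 19.

Kulik, R., Sapatinas, T., Wishart, J.R. (2015). Multichannel deconvolution with long range dependence: upper bounds on the $L^p$-risk. \emph{Appl. Comput. Harmon. Anal.} 38.

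Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.

Meyer, Y. (1992). \emph{Wavelets and Operators}. Cambridge University Press.

Nemirovski, A. (2000). Topics in non-parametric statistics. \emph{Lecture Notes in Math.} 1738.

Pinsker, M.S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.} 16.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206.

Stefanski, L., Carroll, R.J. (1990). Deconvoluting kernel density estimators. \emph{Statistics} 21.

Strichartz, R.S. (1967). Multipliers on fractional Sobolev spaces. \emph{J. Math. Mech.} 16.

Wang, Y. (1997). Minimax estimation via wavelets for indirect long-memory data. \emph{J. Statist. Plann. Inference} 64.

Weissman, T., Ordentlich, E., Seroussi, G., Verd\'u, S., Weinberger, M.J. (2005). Universal discrete denoising: known channel. \emph{IEEE Trans. Inform. Theory} 51.

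Wishart, J.R. (2013). Wavelet deconvolution in a periodic setting with long-range dependent errors. \emph{J. Statist. Plann. Inference} 143. arXiv:1208.4441.

Zhang, C.-H. (2005). General empirical Bayes wavelet methods and exactly adaptive minimax estimation. \emph{Ann. Statist.} 33.
}

\end{document}
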